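# Bias and Variance of the Line Search in the Spectral Fletcher–Reeves Algorithm

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The spectral parameter in the stochastic conjugate gradient algorithm of Yimer, Kumam and Chaipunya equals one when gradients and line searches are exact. We ask what an inexact line search costs the spectral Fletcher–Reeves iteration on a strongly convex quadratic. If every step is the same multiple $\omega\in(0,2)$ of the exact step, the relative errors are exactly those of linear conjugate gradients for a broadened spectrum. Acceleration survives, and we find the sharp worst-case rate. If the multiples are independent with a common bounded density, however concentrated, linear convergence fails almost surely. The error after $t$ steps is then $\exp(-t^{3/4+o(1)})$ when two eigenvalues are active and $\exp(-t^{1/2+o(1)})$ when three or more are.

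*2020 Mathematics Subject Classification.* 65K05, 65F10, 90C20, 60J05.

*Key words and phrases.* Spectral conjugate gradient, inexact line search, orthogonal polynomials, random symplectic maps.

## 1. Introduction

We study the quadratic problem
$$\min_x\ \phi(x)=\tfrac12(x-w_*)^TA(x-w_*),\tag{1.1}$$
where $A$ is symmetric with spectrum in $[\gamma,\Gamma]$, $0<\gamma<\Gamma$, and $\kappa=\Gamma/\gamma$. The conjugate gradient method (CG) [10] gains a fixed number of digits in $O(\sqrt\kappa)$ steps. The Fletcher–Reeves method (FR) [8] coincides with CG when its line search is exact.

Spectral CG methods go back to Birgin and Martínez [4]. Zhang, Zhou and Li [23] chose the spectral parameter so that the FR direction is a descent direction for every step length. They proved global convergence, as did Du and Chen [7] under a Wolfe-type search. Yimer, Kumam and Chaipunya [22] use this direction in a variance-reduced algorithm whose line search sees only a minibatch. Their linear rate assumes that the FR parameter stays below a constant smaller than one.

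For inexact searches, Al-Baali [1] proved global convergence of FR, and Lenard [15, 16] obtained rates for CG methods under restrictions on the errors. For exact searches, Crowder and Wolfe [5] and Powell [19] showed that a wrong first direction can turn finite termination into linear convergence. Powell [20] also observed that FR can take long runs of short steps. The nonasymptotic FR bounds of Das Gupta *et al.* [6] assume exact searches, and the accelerated bound of Karimi and Vavasis [13] relies on switching to accelerated gradient steps. Liu [17] recently noted how few results cover CG with inexact steps, even on (1.1).

This paper asks how the rate of the spectral FR iteration depends on the bias of the line search, and how it depends on its variance.

- A constant relative error $\sigma<1$ multiplies $\sqrt\kappa$ in the worst-case rate by exactly $(1+\sigma)/(1-\sigma)$.
- Independent errors with a bounded density destroy linear convergence, however small they are. The rate becomes a stretched exponential with exponent $3/4$ or $1/2$.

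We know of no earlier sharp rate in either situation. The closest analogue of the first result is Greenbaum's theorem [9] that finite precision CG behaves like exact CG for a matrix with eigenvalues in tiny intervals. Here the errors need not be small, and the correspondence is an identity.

Section 2 describes the model, Section 3 states the rates, and Section 4 proves them. Examples and conclusions follow in Sections 5 and 6.

## 2. Spectral Conjugate Gradient with an Inexact Step

The FR option of [22] uses $d_0=-g_0$ and
$$d_{t+1}=-\theta_{t+1}g_{t+1}+\beta_{t+1}d_t,\qquad \theta_{t+1}=\frac{d_t^T(g_{t+1}-g_t)}{\|g_t\|^2},\qquad \beta_{t+1}=\frac{\|g_{t+1}\|^2}{\|g_t\|^2}.\tag{2.2}$$
By induction, $g_t^Td_t=-\|g_t\|^2$. To isolate the line search, we take $g_t=\nabla\phi(x_t)$ and follow one inner loop without restarting. We write the step as a multiple of the exact one:
$$\alpha_t=\omega_t\,\frac{\|g_t\|^2}{d_t^TAd_t}.\tag{2.3}$$
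The step decreases $\phi$ exactly when $0<\omega_t<2$. The strong Wolfe curvature condition with parameter $\sigma$ says that $|1-\omega_t|\le\sigma$.

Independent factors arise from subsampling. If $d_t^TAd_t$ is estimated from $b$ fresh centered Gaussian samples with covariance $A$, the $\omega_t$ are independent with law $b/\chi_b^2$. Redrawing steps that increase $\phi$ restricts this law to $(0,2)$.

## 3. Main result

**Algorithm 1: Spectral FR with an inexact step**

> Initialize $x_0$, $g_0=\nabla\phi(x_0)\ne0$, $d_0=-g_0$
> **for** $t=0,1,2,\dots$ **do**
> &emsp; set $x_{t+1}=x_t+\alpha_td_t$, with $\alpha_t$ from (2.3)
> &emsp; set $g_{t+1}=\nabla\phi(x_{t+1})$ and compute $d_{t+1}$ from (2.2)
> **end for**

All gradients and directions lie in the Krylov space of $g_0$. Its dimension $n$ is the number of *active* eigenvalues. Restricting to this space, we take $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with distinct $\lambda_i$, and $g_0$ with no zero coordinate.

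Put $u_t=-d_t/\|g_t\|^2$, so that $g_t^Tu_t=1$. Since $\theta_{t+1}=\omega_t$, one iteration is the map
$$T_\omega:\qquad g^+=g-\omega\frac{Au}{u^TAu},\qquad u^+=u+\omega\frac{g^+}{\|g^+\|^2}.\tag{3.4}$$
It is defined for all $\omega\ne1$, because $u^Tg^+=1-\omega$. The error $e_t=\phi(x_t)=\frac12g_t^TA^{-1}g_t$ satisfies
$$e_{t+1}=\Big(1-\frac{\omega_t(2-\omega_t)}{D_t}\Big)e_t,\qquad D=(g^TA^{-1}g)(u^TAu)\ge1.\tag{3.5}$$

For a constant factor $\omega$, let
$$\sigma=|1-\omega|,\qquad \ell=\frac{(2-\omega)^2}{\omega^2},\qquad I=[\gamma\min(1,\ell),\ \Gamma\max(1,\ell)].$$
Theorem 4.1 gives an explicit probability measure $\nu$ on $I$ such that, for every $t$,
$$\frac{e_t}{e_0}=\min_{\deg P\le t,\ P(0)=1}\ \frac{\int P(\lambda)^2\lambda^{-1}d\nu}{\int\lambda^{-1}d\nu}.\tag{3.6}$$
The right side is the relative error of exact CG for the spectral measure $\nu$. Consequently
$$e_t\le4\xi^{2t}e_0,\qquad \xi=\frac{\xi_0+\sigma}{1+\xi_0\sigma},\qquad \xi_0=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.\tag{3.7}$$
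For independent factors, Theorem 4.2 gives, almost surely,
$$\lim_{t\to\infty}\frac{\log\log(e_0/e_t)}{\log t}=\begin{cases}3/4,&n=2,\\ 1/2,&n\ge3.\end{cases}\tag{3.8}$$

## 4. Convergence Analysis

The two regimes are as follows.

**Assumption A.** $\omega_t=\omega\in(0,2)\setminus\{1\}$ for all $t$.

**Assumption B.** The $\omega_t$ are independent with a common bounded density on $(0,2)$, and $n\ge2$.

### 4.1. A constant error

Write $[F]=(F(x)-F(x'))/(x-x')$. For a probability measure $\mu$ on $[\gamma,\Gamma]$, set
$$\Delta(z)=(2-\omega)^2-4(1-\omega)\int\frac{z\,d\mu(\lambda)}{z-\lambda}=\omega^2\int\frac{z-\ell\lambda}{z-\lambda}\,d\mu(\lambda).\tag{4.9}$$

**Lemma 4.1.** *Under Assumption A, there is a probability measure $\nu$ on $I$, depending weakly continuously on $\mu$, such that*
$$\int F\,d\mu=(2-\omega)\int F\,d\nu-(1-\omega)\iint[\lambda F]\,d\nu(x)\,d\nu(x')\tag{4.10}$$
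*for all $F$ holomorphic near $I$. Its absolutely continuous part has density $|\operatorname{Im}\sqrt{\Delta(\lambda+i0)}|/(2\pi\sigma\lambda)$.*

*Proof.* By (4.9), $\Delta>0$ on $\mathbb R\setminus I$, and $\operatorname{Im}\Delta$ has the sign of $1-\omega$ in the upper half-plane. Hence, with the principal root,
$$f(z)=\frac{2-\omega-\sqrt{\Delta(z)}}{2(1-\omega)}$$
is holomorphic off $I$, real on $\mathbb R\setminus I$, and has negative imaginary part in the upper half-plane. Also $f(\infty)=1$ and $f(0)=0$.

The Nevanlinna representation gives $f(z)=1+\int\lambda(z-\lambda)^{-1}d\nu$ for a positive measure $\nu$ on $I$. Since $f(0)=0$, its mass is one, and so $f(z)=\int z(z-\lambda)^{-1}d\nu$. Stieltjes inversion gives the density, and pointwise convergence of transforms gives weak continuity. Finally,
$$\int\frac{z\,d\mu}{z-\lambda}=(2-\omega)f-(1-\omega)f^2 .$$
Multiplying by $F(z)/(2\pi iz)$ and integrating around $I$ yields (4.10). □

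**Theorem 4.1.** *Under Assumption A, let $\nu$ correspond to $\mu=\|g_0\|^{-2}\sum_i g_{0,i}^2\delta_{\lambda_i}$. Then (3.6) and (3.7) hold. The rate is sharp: if $W_t$ is the supremum of $e_t/e_0$ over all problems (1.1), in all dimensions, and all starting points, then $W_t^{1/(2t)}\to\xi$.*

*Proof.* Scale so that $\|g_0\|=1$. The support of $\nu$ is infinite, because $\Delta<0$ on one side of each $\lambda_i$. Let $P_t$ be its orthogonal polynomials, normalized by $P_t(0)=1$, and put
$$c_t=\int P_t^2d\nu,\qquad Q_t=\sum_{j\le t}P_j/c_j,\qquad a_t^{-1}=\int\lambda Q_t^2\,d\nu .$$
Then $\int FQ_t\,d\nu=F(0)$ whenever $\deg F\le t$. Thus $P_t-a_t\lambda Q_t$ is orthogonal to $Q_t$ and to all polynomials of degree below $t$. It follows that
$$P_{t+1}=P_t-a_t\lambda Q_t,\qquad Q_{t+1}=Q_t+P_{t+1}/c_{t+1}.\tag{4.11}$$

We evaluate three double integrals using $[FG]=F(x)[G]+[F]G(x')$.

- For $t\ge1$, both $x[P_t]$ as a polynomial in $x$ and $[\lambda P_t]$ as a polynomial in $x'$ have the same leading term as $P_t$. Hence $\iint[\lambda P_t^2]=2c_t$.
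- The polynomial $[\lambda Q_t]-Q_t(x)$ has degree below $t$ in $x$, so it is orthogonal to $xQ_t(x)$. Hence $\iint[\lambda^2Q_t^2]=2/a_t$.
- The polynomial $[P_t]$ has degree below $t$ in each variable. Hence $\iint[P_t^2]=0$.

Substitution in (4.10) gives
$$\int P_t^2d\mu=\omega c_t\ \ (t\ge1),\qquad \int\lambda Q_t^2d\mu=\frac{\omega}{a_t},\qquad \int\frac{P_t^2}{\lambda}d\mu=(2-\omega)\int\frac{P_t^2}{\lambda}d\nu.\tag{4.12}$$
By the first two identities, (4.11) says that $(P_t(A)g_0,Q_t(A)g_0)$ obeys (3.4). So $g_t=P_t(A)g_0$. Orthogonality shows that $P_t$ attains the minimum in (3.6), and the third identity then proves (3.6). The endpoints of $I$ have ratio $\kappa(1+\sigma)^2/(1-\sigma)^2$, so the Chebyshev polynomial of $I$ gives (3.7).

For sharpness, let $\mu$ be uniform on $[\gamma,\Gamma]$ with total mass $\tau$, plus an atom of mass $1-\tau$. Place the atom at $\Gamma$ if $\omega<1$ and at $\gamma$ if $\omega>1$. Then $\Delta(\lambda+i0)$ is nonreal on $(\gamma,\Gamma)$. On the interior of $I\setminus[\gamma,\Gamma]$, the function $\Delta$ is monotone, and it is negative at any given point once $\tau$ is small. Thus $\nu$ has almost everywhere positive density on a compact interval $J$ that tends to $I$ as $\tau\to0$.

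For such a measure, $\max_J|P|^2\le e^{o(t)}\int P^2d\nu$ uniformly over $\deg P\le t$. This is the Erdős–Turán criterion [21, Chapters 3–4]. Hence the right side of (3.6) is at least $e^{-o(t)}\xi_J^{2t}$, where $\xi_J$ is the Chebyshev rate of $J$. For fixed $t$, that minimum is a continuous function of a positive definite moment matrix. Approximating $\mu$ by finitely supported measures therefore gives $W_t\ge e^{-o(t)}\xi_J^{2t}$. Now let $\tau\to0$. □

### 4.2. Random errors

By (3.5), the rate is governed by $\sum_t1/D_t$. We show that $D_t$ diffuses in a space of infinite volume, and that the growth of this volume fixes the exponent.

Let $\Omega$ be the set of pairs $(g,u)$ with $g^Tu=1$ and $(g_i,u_i)\ne(0,0)$ for all $i$, modulo the scaling $(g,u)\mapsto(cg,u/c)$, $c>0$. Write $S_t\in\Omega$ for the state at time $t$. The scaling is the Hamiltonian flow of $g^Tu$, so $\sum dg_i\wedge du_i$ descends to a symplectic form on the $(2n-2)$-dimensional manifold $\Omega$. With the normalization $\|u\|=1$, its volume is surface measure in $u$ times Lebesgue measure on the hyperplane $g^Tu=1$. A scale-invariant function $F$ has the divergence-free Hamiltonian field $X_F$ given by $\dot g=-\nabla_uF$, $\dot u=\nabla_gF$.

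Put $B=A^{1/2}$ and
$$p=\frac g{\|g\|},\quad q=\frac{Bu}{\|Bu\|},\quad H=\|g\|^2\|Bu\|^2,\quad h=g^TAu,\quad \varepsilon=H^{-1/2}=p^TB^{-1}q,$$
$$\eta=p^TBq=\varepsilon h,\qquad \zeta=p^TB^3q,\qquad R=p^TAp,\qquad r=q^TAq .$$
The pair $(p,q)$ determines the state, and $\gamma D\le H\le\Gamma D$. The fields $X_0=X_{\sqrt H}$ and $X_1=X_h$ are
$$X_0:\ \dot p=-Bq+\eta p,\ \ \dot q=Bp-\eta q;\qquad X_1:\ \dot p=-(A-R)p,\ \ \dot q=(A-r)q.\tag{4.13}$$
Hence
$$X_0\eta=R-r,\quad X_0R=2\eta R-2\zeta,\quad X_0r=2\zeta-2\eta r,\quad X_1\eta=(R-r)\eta,\quad X_1\zeta=(R-r)\zeta.\tag{4.14}$$

Let $\tilde g=g-Au/(u^TAu)$, and let $V$ be the dilation field $\dot g=\tilde g$, $\dot u=0$. Since $D=1+(u^TAu)\,\tilde g^TA^{-1}\tilde g$, we have
$$\operatorname{div}V=n-1,\qquad VD=2(D-1),\qquad \operatorname{vol}\{D\le\Lambda\}\le C\Lambda^{(n-1)/2}.\tag{4.15}$$
Constants may depend on $A$, on the law of $\omega$ and on the initial distribution.

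**Lemma 4.2.** *For $\omega\ne1$, $T_\omega$ is a volume-preserving diffeomorphism of $\Omega$, and*
$$\partial_\omega T_\omega=dT_\omega\,Y_\omega,\qquad Y_\omega=\frac{X_{N_\omega}}{2N_\omega},\qquad N_\omega=H-2\omega h+\omega^2r,\tag{4.16}$$
$$h^+-h=\omega(R^+-r),\qquad H^+-H=\omega^2(R^+-r).\tag{4.17}$$
*For $0<\omega<2$ we also have $N_\omega\ge\gamma(1-\omega)^2D$.*

*Proof.* The two updates in (3.4) are the time-$\omega$ Hamiltonian flows of $\frac12\log u^TAu$ and $\frac12\log\|g\|^2$. They commute with the scaling and act invertibly on each pair $(g_i,u_i)$. They carry the level $g^Tu=1$ bijectively to the level $1-\omega$ and back. This proves the first claim.

The generator of the composition has Hamiltonian $\frac12\log(u^TAu\,\|g^+\|^2)=\frac12\log N_\omega$, which is (4.16). Expanding $u^+$ gives $h^+=h-\omega r+\omega R^+$ and $H^+=N_\omega+2\omega(h-\omega r)+\omega^2R^+$, which is (4.17). The last claim follows from $\|g^+\|^2\ge\gamma\,g^{+T}A^{-1}g^+$ and (3.5). □

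We need Hörmander's bracket condition [11] uniformly, both as $H\to\infty$ and near the sets $g_i=u_i=0$. For this we use vector fields in the style of Melrose [18].

Write $(p_i,q_i)=\varrho_i(\cos\varphi_i,\sin\varphi_i)$ with $\varrho_i>0$. This embeds $\Omega$ in $\mathbb R^n\times\mathbb T^n$ with compact closure $\overline\Omega$. Call a function *tame* if it is the restriction of a smooth function on $\mathbb R^n\times\mathbb T^n$. Call a field $X$ *tame* if all of $X\log\varrho_i$, $X\varphi_i$ and $X\log\varepsilon$ are tame. Equivalently, $X$ is induced by
$$\dot g_i=\|g\|\varrho_ia_i,\qquad \dot u_i=\|Bu\|\varrho_ib_i,\qquad \dot g^Tu+g^T\dot u=0,\tag{4.18}$$
with tame $a_i,b_i$. To obtain (4.18), lift $X$ with $\|g\|$ held constant. The converse follows by differentiation.

Tame fields preserve tame functions and are closed under brackets. They include $X_0$, $X_1$, $V$, $\varepsilon^{-1}X_r$ and all smooth compactly supported fields.

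**Lemma 4.3.** *Let $\mathcal M$ be the smallest set of fields that contains $X_0,X_1$ and is closed under sums, brackets and multiplication by tame functions. Then $\mathcal M$ contains every tame field.*

*Proof.* Put $Z_F=\varepsilon^{-1}X_F$. The tame $F$ with $Z_F\in\mathcal M$ form an algebra $\mathcal A$. It contains $\eta$, because $Z_\eta=X_1-\eta X_0$. It is stable under $X_0$ and $X_1$, because
$$Z_{X_jF}=[X_j,Z_F]+(X_j\log\varepsilon)Z_F .$$
By (4.14), $\mathcal A$ contains $R-r$, the product $\eta X_1(R-r)$, and
$$\big(X_1-(R-r)\big)X_0^2\eta=2\eta X_1(R+r).$$
So it contains $\eta X_1r$ and $\eta X_1R$. Applying $X_1-(R-r)$ repeatedly gives $\eta F\in\mathcal A$ for $F=X_1^kr$ and $F=X_1^kR$, $k\ge1$. For these $F$ we get $\eta Z_F=Z_{\eta F}-FZ_\eta\in\mathcal M$.

Let $y_i=q_i^2$. The function $F_k=X_1^kr$ is $2^k$ times the derivative of order $k+1$ of $\log\sum_iy_ie^{s\lambda_i}$ at $s=0$. It is homogeneous of degree zero in $y$, and $Z_{F_k}$ is the field
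$$\dot u=0,\qquad \dot g_i=-2\|g\|\sqrt{\lambda_i}\,q_i\,\partial F_k/\partial y_i .$$
At every point of the closed simplex, the gradients $\nabla F_k$ span $y^\perp$. Indeed, if $c$ is orthogonal to all of them, then $\sum c_ie^{s\lambda_i}/\sum y_ie^{s\lambda_i}$ is affine in $s$. Linear independence of the functions $e^{s\lambda_i}$ and $se^{s\lambda_i}$ then forces $c$ to be a multiple of $y$.

By compactness and a partition of unity, every tame vector function $c\perp y$ is a finite combination of the $\nabla F_k$ with tame coefficients. The same argument applies to $R$. Therefore $\eta X\in\mathcal M$ whenever $X$ has one of the two forms
$$\dot u=0,\quad \dot g_i=\|g\|q_ic_i,\quad \dot g^Tu=0;\qquad\text{or}\qquad \dot g=0,\quad \dot u_i=\|Bu\|p_ic_i,\quad g^T\dot u=0,$$
with tame $c_i$.

Now let $X$ be any field (4.18). The function $k=\varepsilon\,\dot g^Tu$ is tame, and $\eta X+kX_1$ satisfies $\dot g^Tu=g^T\dot u=0$. After multiplication by $\prod_i\sin2\varphi_i$, it splits into fields of the two forms above. Thus $f_0=\eta^2\prod_i\sin2\varphi_i$ belongs to the ideal
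$$\mathcal I=\{f\text{ tame}:\ fX\in\mathcal M\text{ for all tame }X\}.$$
This ideal is stable under $X_0$, since $(X_0f)X=[X_0,fX]-f[X_0,X]$.

The field $X_0$ extends analytically to $\mathbb R^n\times\mathbb T^n$ as
$$\dot\varrho_i=\eta\varrho_i\cos2\varphi_i,\qquad \dot\varphi_i=\sqrt{\lambda_i}-\eta\sin2\varphi_i,\qquad \eta=\tfrac12\sum_i\sqrt{\lambda_i}\,\varrho_i^2\sin2\varphi_i .$$
Suppose all $X_0^jf_0$ vanish at a point of $\overline\Omega$. Then one factor of $f_0$ vanishes identically along the orbit of that point. It cannot be $\sin2\varphi_i$, since then $\dot\varphi_i=\sqrt{\lambda_i}\ne0$. It cannot be $\eta$, since then the $\varrho_i$ are constant and $\eta$ is a nontrivial sum of sines with distinct frequencies.

Hence a finite sum of squares of the $X_0^jf_0$ is positive on $\overline\Omega$. Its reciprocal is tame, so $1\in\mathcal I$. □

The next lemma is an accessibility argument of the kind used in [12].

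**Lemma 4.4.** *Under Assumption B, for every $S_0\in\Omega$ there is $j$ such that the law of $S_j$ is absolutely continuous.*

*Proof.* Consider the maps $\Psi_j:(\omega_0,\dots,\omega_{j-1})\mapsto S_j$ on $(\mathbb R\setminus\{1\})^j$. Let $k$ be their largest rank, attained by $\Psi_j$ at a point $w$. Near $w$, the image of $\Psi_j$ is a $k$-dimensional manifold $\mathcal N$.

Since $T_0$ is the identity, $\Psi_{j+1}$ has constant rank $k$ near $(w,0)$ and has the same local image. So $T_\omega$ locally preserves $\mathcal N$ for small $\omega$. By (4.16), $X_H-2\omega X_h+\omega^2X_r$ is tangent to $\mathcal N$ for these $\omega$. Hence so are $X_0$ and $X_1$, and Lemma 4.3 gives $k=2n-2$.

The map $(g,u)\mapsto gu^T$ is an immersion of $\Omega$, and $g_ju_j^T$ is rational in $\omega_0,\dots,\omega_{j-1}$. Thus $\Psi_j$ is a submersion outside a null set, which proves the lemma. □

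The following estimate begins by deducing almost invariance from slow entropy growth, as in [3].

**Lemma 4.5.** *Under Assumption B, let $S_0$ be uniform on $\{D\le\Lambda\}$, where $\Lambda>1$, and let $0<s<\min(1,(n-1)/2)$. Then, for $m\ge2$,*
$$\frac1m\sum_{t<m}\mathbb E[1/D_t]\le C\delta^s,\qquad \delta=\sqrt{(\log m)/m}.$$

*Proof.* *Step 1: almost invariance.* The density $\rho_t$ of $S_t$ is bounded, and $\rho_{t+1}=\mathbb E[\rho_t\circ T_\omega^{-1}]$. By (4.17), $\rho_t$ is supported in $\{H\le C(1+t)\}$. By (4.15), its entropy $\mathrm{Ent}_t=-\int\rho_t\log\rho_t$ is at most $C\log(2+t)$.

The increment $\mathrm{Ent}_{t+1}-\mathrm{Ent}_t$ is the expected relative entropy of $\rho_t\circ T_\omega^{-1}$ with respect to $\rho_{t+1}$. Pinsker's inequality gives
$$\mathbb E\|\rho_t\circ T_\omega^{-1}-\rho_{t+1}\|_1^2\le2(\mathrm{Ent}_{t+1}-\mathrm{Ent}_t).$$
Put $\bar\rho=\frac1m\sum_{t<m}\rho_t$, $\langle F\rangle=\int F\bar\rho$ and $\delta_\omega=\|\bar\rho\circ T_\omega^{-1}-\bar\rho\|_1$. Summing over $t$ and using Cauchy–Schwarz, we obtain
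$$\mathbb E\,\delta_\omega\le C\delta,\qquad |\langle F\circ T_\omega^{-1}\rangle-\langle F\rangle|\le\delta_\omega\sup|F|.\tag{4.19}$$

*Step 2: negligible fields.* Let
$$\psi=D^{-s}(1+\delta D)^{s-1},\qquad \vartheta=\frac{\delta D}{1+\delta D}.$$
Then $D\psi\le\delta^{s-1}$ and $\psi\ge1/(2D)$. Let $\mathcal F$ consist of the functions $\psi f$, where $f$ is a polynomial in $\vartheta$ with tame coefficients independent of $m$. A tame field $X$ preserves $\mathcal F$, because $X\log D$ is tame and
$$X\psi=-(s+(1-s)\vartheta)\,\psi\,X\log D,\qquad X\vartheta=\vartheta(1-\vartheta)X\log D .$$

Call a tame field $X$ *negligible* if $\operatorname{div}X$ is tame and, for each $F\in\mathcal F$ and $\tau>0$,
$$|\langle\operatorname{div}(FX)\rangle|\le\tau\langle\psi\rangle+C_{F,\tau}\,\delta^s\quad\text{for all }m\ge2.\tag{4.20}$$
Negligible fields are closed under sums and tame multiples. They are also closed under brackets, because
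$$\operatorname{div}(F[X,Y])=\operatorname{div}\big(\operatorname{div}(FY)X\big)-\operatorname{div}\big(\operatorname{div}(FX)Y\big).$$

*Step 3: $X_0$ and $X_1$ are negligible.* Fix three disjoint compact intervals in $(0,2)\setminus\{1\}$, each of positive probability, and let $J$ be one of them. Given $\tau$, choose two disjoint compact subintervals of $J$, each of positive probability, whose union has diameter at most $\tau$. By (4.19), for every $m$ they contain points $\omega$ and $\omega'$, respectively, with $\delta_\omega,\delta_{\omega'}\le C_\tau\delta$.

For $F\in\mathcal F$, put $G=2N_\omega F$ and $\Phi(v)=\langle G\circ T_v^{-1}\rangle$ for $v\in J$. Then $Y_\omega G=X_{N_\omega}F$, and both $G$ and $Y_\omega G$ are $O(\delta^{s-1})$. By (4.16),
$$\Phi'(v)=-\langle(Y_vG)\circ T_v^{-1}\rangle,\qquad \Phi''(v)=\langle(Y_v^2G-(\partial_vY_v)G)\circ T_v^{-1}\rangle,$$
where
$$Y_v=\frac{\varepsilon X_0-v\varepsilon^2X_1+\frac12v^2\varepsilon^3Z_r}{1-2v\varepsilon\eta+v^2\varepsilon^2r}.$$
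The denominator is bounded below on $J$ by Lemma 4.2. So $\varepsilon^{-1}Y_v$ and $\varepsilon^{-2}\partial_vY_v$ are tame and depend smoothly on $v$. Also $\psi\circ T_v^{-1}\le C\psi$ by (4.17). It follows that $|\Phi''|\le C\langle\psi\rangle$, with $C$ independent of $m$ and $\tau$.

By (4.19), both $|\Phi(\omega')-\Phi(\omega)|$ and $|\Phi'(\omega)+\langle Y_\omega G\rangle|$ are at most $C_\tau\delta^s$. Taylor's formula now yields
$$\big|\langle X_HF\rangle-2\omega\langle X_hF\rangle+\omega^2\langle X_rF\rangle\big|\le C\tau\langle\psi\rangle+C_\tau\delta^s .$$
This holds at one point of each of the three fixed intervals. Inverting the Vandermonde system gives a bound of the same form for $\langle X_HF\rangle$ and $\langle X_hF\rangle$. Since $X_0F=\frac12X_H(\varepsilon F)$ and Hamiltonian fields have zero divergence, $X_0$ and $X_1$ are negligible.

*Step 4: dilation.* By Lemma 4.3, $V$ is negligible. By (4.15),
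$$\operatorname{div}(\psi V)=\psi\big[n-1-2(1-1/D)(s+(1-s)\vartheta)\big]\ge(n-1-2s)\psi-2\delta^s .$$
Taking $\tau<n-1-2s$ in (4.20) gives $\langle\psi\rangle\le C\delta^s$. Since $1/D\le2\psi$, the lemma follows. □

For the opposite bound we use Lamperti's method [14] and a passage-time estimate in the manner of [2].

**Lemma 4.6.** *Under Assumption B, the following hold almost surely for every $S_0\in\Omega$.*

1. $\max_{t\le m}D_t\le m^{1/2+o(1)}$.
2. *If $n=2$, there is a constant $\Lambda$ such that $D_t\le\Lambda$ for at least $m^{3/4-o(1)}$ times $t<m$.*

*Proof.* Put
$$\bar\omega=\frac{\mathbb E\omega^2}{\mathbb E\omega},\qquad \chi=\omega(\omega-\bar\omega),\qquad c=\frac{\mathbb E[\chi\omega]}{\mathbb E\omega},\qquad \varsigma^2=\mathbb E\chi^2>0 .$$
Then $\mathbb E\chi=\mathbb E[(\chi-c)\omega]=0$ and $\mathbb E[(\chi-c)\omega^2]=\varsigma^2$.

Let $K=H-\bar\omega h-cR+C_0$, with $C_0$ chosen so that $K\ge1$. Then $K=H(1+O(\varepsilon))$, and (4.17) gives the bounded increment
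$$K^+-K=\chi(R-r)+(\chi-c)(R^+-R).$$
Since $p^+$ is the normalization of $p-\omega\varepsilon Bq$,
$$R^+-R=\omega\varepsilon X_0R+\omega^2\varepsilon^2W+O(\varepsilon^3),\qquad W=q^TA^2q-Rr+2\eta X_0R .$$
Therefore, conditionally on the current state,
$$\mathbb E[K^+-K]=\varsigma^2W/K+O(K^{-3/2}),\qquad \mathbb E[(K^+-K)^2]=\varsigma^2(R-r)^2+O(K^{-1/2}).\tag{4.21}$$

(1) By (4.21), for a suitable $C$ the process $K_t^2+C(m-t)$, $t\le m$, is a nonnegative supermartingale. Hence $\mathbb P(\max_{t\le m}K_t^2\ge m^{1+\tau})\le C'm^{-\tau}$ for each $\tau>0$. Apply the Borel–Cantelli lemma along powers of two.

(2) Let $n=2$. The set $\Sigma=\{p^TB^{-1}q=0\}\subset S^1\times S^1$ consists of two circles. By (4.13), $X_0$ is tangent to them. It does not vanish there, since $q^TB^{-1}\dot p=-1$. So both circles are periodic orbits. We use dots for $X_0$ and bars for averages over a period.

On $\Sigma$, both $(A-r)q$ and $B^{-1}p$ are orthogonal to $q$, so $(A-r)q=kB^{-1}p$ for a scalar $k$. Then $\eta=k\|B^{-1}p\|^2$ and $\dot r=2k$. Hence $q^TA^2q-r^2=\frac12\eta\dot r$, and
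$$W=\tfrac12\eta\dot r-r\dot\eta+2\eta\dot R .$$
By (4.14), $\dot R+\dot r=2\eta\dot\eta$ and $\dot R-\dot r=\ddot\eta$. Integration by parts gives $\overline{\eta\dot r}=-\overline{\eta\dot R}=\frac12\overline{\dot\eta^2}$. Consequently
$$\overline W=-\tfrac14\,\overline{(R-r)^2}<0.$$
The inequality is strict because $R\ne r$ when $p$ is a coordinate vector.

Fix $a\in(1,3/2)$. By (4.21), the drift of $K^a$ is
$$a\varsigma^2K^{a-2}\,W_a+O(K^{a-5/2}),\qquad W_a=W+\tfrac{a-1}2(R-r)^2 .$$
The average of $W_a$ is negative on both circles. We can therefore choose a smooth $\Theta$ on $S^1\times S^1$ with $a\varsigma^2W_a+(\mathbb E\omega)X_0\Theta<0$ on $\Sigma$.

Let $U=K^a+K^{a-3/2}\Theta+\max|\Theta|$, so that $U\ge K^a$. By (3.4), $\Theta^+-\Theta=\omega\varepsilon X_0\Theta+O(\varepsilon^2)$. States with large $K$ are close to $\Sigma$, so there are $K_*$ and $c'>0$ with
$$\mathbb E[U^+-U]\le-c'K^{a-2}\qquad\text{whenever }K>K_* .$$

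Let $\tau$ be the entrance time to $\{K\le K_*\}$. Optional stopping gives
$$\mathbb P\Big(\sup_{t<\tau}K_t\ge M\Big)\le U_0M^{-a},\qquad \mathbb E\sum_{t<\tau}K_t^{a-2}\le U_0/c' .$$
If $\tau>j$ and $K_t<M$ for all $t<\tau$, the last sum is at least $jM^{a-2}$. Taking $M=\sqrt j$ gives $\mathbb P(\tau>j)\le CU_0\,j^{-a/2}$.

Since $K$ has bounded increments, the gaps $\tau_i$ between successive visits satisfy $\sup_i\mathbb E\tau_i^b<\infty$ for $0<b<a/2$. As $b<1$, we get $\mathbb E(\tau_1+\dots+\tau_k)^b\le Ck$. Markov's inequality and Borel–Cantelli along powers of two show that the $k$-th visit occurs by time $k^{1/b+o(1)}$. Fix one such set $\{K\le K_*\}$, say for $a=5/4$. It remains to let $b\uparrow3/4$ while keeping the set fixed.

For this we need a drift inequality on a set independent of $a$. Use $U=\Upsilon(K)+K^{-1/2}\Upsilon'(K)\Theta_0+(\log K)^{-2}\Theta_1+C$, where $\Upsilon(K)=K^{3/2}/\log K$ and $C_0$ is enlarged so that $K\ge3$. Here $\Theta_0,\Theta_1$ are smooth on $S^1\times S^1$ and satisfy, on $\Sigma$,
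$$\varsigma^2W_{3/2}+(\mathbb E\omega)X_0\Theta_0=0,\qquad -\tfrac34\varsigma^2(R-r)^2+(\mathbb E\omega)X_0\Theta_1<0 .$$
They exist because $\overline{W_{3/2}}=0$ and $\overline{(R-r)^2}>0$. The first expression is $O(\varepsilon)$ off $\Sigma$, since zero is a regular value of $\varepsilon$. Moreover,
$$K\Upsilon''/\Upsilon'=\tfrac12-(1+o(1))/\log K,\qquad \Upsilon'/K=(\tfrac32+o(1))K^{-1/2}/\log K .$$
By (4.21), the drift of this $U$ is
$$K^{-1/2}(\log K)^{-2}\big[-\tfrac34\varsigma^2(R-r)^2+(\mathbb E\omega)X_0\Theta_1+o(1)\big].$$
This is at most $-c'K^{-1/2}(\log K)^{-2}$ outside a fixed set $\{K\le K_*\}$, after enlarging $K_*$ once. Choose $C$ so that $U\ge\Upsilon(K)$. The same stopping argument gives $\mathbb P(\tau>j)\le CU_0\,j^{-3/4}(\log j)^2$ for $j\ge9$. The moment bound on the gaps therefore holds for every $b<3/4$, which proves (2). □

**Theorem 4.2.** *Under Assumption B, Algorithm 1 satisfies (3.8) almost surely.*

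*Proof.* Let $L_m=\log(e_0/e_m)$, which is nondecreasing in $m$. By (3.5) and convexity,
$$\sum_{t<m}\frac{\omega_t(2-\omega_t)}{D_t}\ \le\ L_m\ \le\ \sum_{t<m}\frac2{D_t}\log\frac1{|1-\omega_t|}.\tag{4.22}$$
Lemma 4.6(1) and the law of large numbers give $L_m\ge m^{1/2-o(1)}$. For $n=2$, the factors $\omega_t$ drawn at the visits in Lemma 4.6(2) are independent and identically distributed. Hence $L_m\ge m^{3/4-o(1)}$.

For the upper bound, first let $S_0$ be as in Lemma 4.5. The factor $\omega_t$ is independent of $D_t$, and $\log|1-\omega_t|$ is integrable because the density is bounded. So (4.22) gives $\mathbb EL_m\le Cm^{1-s/2}(\log m)^{s/2}$. By Markov's inequality and Borel–Cantelli along powers of two, $L_m\le m^{1-s/2+o(1)}$ almost surely.

Since $\Lambda$ is arbitrary, this bound holds for almost every initial state. Lemma 4.4 and the Markov property extend it to every initial state. Finally, let $s\uparrow1/2$ if $n=2$, and $s\uparrow1$ if $n\ge3$. □

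In particular, $(\beta_1\cdots\beta_m)^{1/m}=(\|g_m\|/\|g_0\|)^{2/m}\to1$ almost surely. In this model, the probability that Assumption 2 of [22] holds with a given constant throughout an inner loop therefore tends to zero as the loop grows.

## 5. Numerical Examples

The values below come from the formulas, not from simulation.

**5.1. The broadened spectrum.** Take $A=\operatorname{diag}(1,3)$, $g_0=(1,1)$ and $\omega=1/2$. By (4.9), the two eigenvalues spread into the bands $[1,10-\sqrt{73}]$ and $[3,10+\sqrt{73}]$. By (4.10), the moments of $\nu$ of orders $-1,0,1,2,3$ are $4/9,\,1,\,4,\,26,\,236$. Exact CG for these moments has relative errors $7/16$ and $61/268$ after one and two steps. Iterating (3.4) gives $g_1=(3/4,1/4)$ and $u_1=(11/10,7/10)$, and (3.5) returns the same two fractions.

**5.2. The cost of bias.** Table 1 lists the number of steps after which (3.7) guarantees $e_t\le10^{-8}e_0$.

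TABLE 1. Guaranteed step counts for $\kappa=10^4$

| $\sigma$ | $\xi$ | Steps |
|---|---|---|
| 0 (exact CG) | 99/101 | 496 |
| 0.1 | 1091/1109 | 606 |
| 0.5 | 299/301 | 1486 |
| 0.9 | 1899/1901 | 9409 |

By contrast, factors drawn uniformly from $[0.999,1.001]$ give no linear rate for any $n\ge2$.

## 6. Conclusion

Bias and variance in the line search affect the spectral FR iteration very differently. A constant bias broadens the spectrum and preserves the $\sqrt\kappa$ rate. Independent errors give a stretched exponential rate whose exponent depends only on whether two or more than two eigenvalues are active. Restarts are therefore necessary for linear convergence under such errors, even when the gradient has no variance.

Both theorems concern quadratics with exact gradients. Theorem 4.2 is asymptotic and assumes a density, so it does not cover finitely supported errors or say when the slow regime begins.
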